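\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{Lower Bounds for Symmetry-Preserving Splitting Schemes\\
{\small Worst-Case Rates for the Discrete Quad-Laplacian \& Dual-Porosity Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Splitting schemes replace a coupled system by a sequence of scalar solves, and relaxation operators are designed to shorten this sequence. In this work, we ask how short it can be made. We consider five-point discretisations of the two model problems of Nuca, Storvik, Radu and Icardi on a square, and schemes assembled from operators of bounded range that inherit the symmetries of the coefficients. Each step may use all earlier iterates and may invert any five-point, row diagonally dominant M-matrix, or a Schur-based Partial Jacobi matrix. For the Quad-Laplacian with $m_{uv}=-m_{vu}=1$ and $m_{uu}m_{vv}\ge\gamma^{-2}$, we prove that the worst-case relative energy error after $n$ solves is at least $\varrho^n$, where $\varrho=\gamma/(1+\sqrt{1+\gamma^2})$. Block-SOR attains this rate, so no relaxation or acceleration in the class improves on it. The worst case is taken over meshes, data and face coefficients of unbounded contrast. Three phases suffice to approach it, whereas two-phase media admit a rate independent of $\gamma$. If wider M-matrix stencils and periodic patterns of fixed size are allowed, the optimal rate is still $1-\Theta(1/\gamma)$ for large $\gamma$. For the dual-porosity problem with mobility ratio at most $\kappa$, the optimal rate in the five-point class is $1-\Theta(1/\sqrt\kappa)$ for large $\kappa$.
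\end{abstract}

\begin{keyword}
splitting schemes, relaxation operators, lower bounds, block-SOR, M-matrices, Bloch waves
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Coupled diffusion problems are often solved one equation at a time, because fast solvers for a single scalar equation are readily available. The cost of such a splitting scheme is then essentially the number of scalar solves. This number can be reduced by adding a relaxation operator to each equation, a well-known example being the fixed-stress scheme in poroelasticity \cite{mikelic,storvik}.

Nuca, Storvik, Radu and Icardi \cite{nuca} formulated splitting schemes with general relaxation operators and built such operators from approximate Schur complements. They tested the resulting Schur-based Partial Jacobi (SPJ) and Double Partial Jacobi (S2PJ) schemes on the dual-porosity model and on a system of four Laplacians, the Quad-Laplacian. The gain can be very large. For a Quad-Laplacian with constant coefficients, S2PJ reproduces the exact Schur complement, however strong the coupling is. Parameter-independent methods are also known when the two diagonal blocks of the Quad-Laplacian coincide \cite{axelsson,bai}, and for multi-porosity models with constant coefficients \cite{piersanti}. This raises the following question: \emph{for heterogeneous coefficients, how many scalar solves are needed if the relaxation operators are chosen in the best possible way?}

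In this work, we answer the question for five-point discretisations in two dimensions. The schemes we admit use operators of bounded range that inherit the symmetries of the coefficients. At each step they invert either an SPJ matrix or a five-point, row diagonally dominant M-matrix with otherwise arbitrary entries. All the schemes named in \cite{nuca} are of this kind, with or without Krylov or Anderson acceleration. For the Quad-Laplacian with coupling strength $\gamma$, the best worst-case rate per solve is exactly $\gamma/(1+\sqrt{1+\gamma^2})$, which is the rate of block-SOR (\cref{thm:compact}). Wider stencils of fixed size do not remove the linear growth of the number of solves with $\gamma$ (\cref{thm:wide}). For the dual-porosity model and five-point solves, the number grows like the square root of the mobility ratio (\cref{thm:dual}). These are worst-case statements over all face coefficients, and the media used in the proofs have high contrast and vary on the scale of the mesh.

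The closest earlier result we know is due to Zhang, Hong and Zhang \cite{zhang}; see \cite{kovalev} for extensions. They obtain the same rate as a lower bound for abstract saddle-point problems, assuming that the coupling operator is accessed only through matrix-vector products. Schur-based relaxation violates this assumption, since it puts the coupling inside the inverted operator. Indeed, the diagonal blocks of their hard instance are multiples of the identity, so SPJ solves it in one sweep. In our setting a scheme knows all the coefficients and chooses which diffusion problems to solve. Each solve reaches the whole domain, so the usual argument that tracks the supports of the iterates is not available. In another direction, Kyng and Zhang \cite{kyng} reduce general linear systems to two-commodity graph Laplacians. This is a relative hardness result for general graphs, whereas our bounds are unconditional for a specified class of schemes.

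The proofs rest on one observation. A coupled periodic medium can carry a weakly damped wave that no scalar diffusion operator with the same symmetries can carry. In the Quad-Laplacian this happens because the microstructure reverses the sign of the effective coupling in one direction, in the spirit of the sign reversal of the Hall coefficient found by Briane and Milton \cite{briane}. To control the scalar operators we adapt the convexity argument of Dmitriev and Dynkin for stochastic matrices \cite{dmitriev}. To turn this into an error bound we use Blaschke products, as in rational approximation with prescribed poles \cite{walsh}.

The remaining sections are arranged as follows. \Cref{sec:model} sets out the discrete model problems. In \cref{sec:schemes}, we define the classes of schemes and recall the rate of block-SOR. \Cref{sec:periodic} studies periodic scalar operators. In \cref{sec:lower}, we prove a general lower bound and then specialise it to the block-skew-symmetric and block-symmetric problems.

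\section{Model problems}\label{sec:model}

The cells of the mesh are the points of $\Omega_N=\{1,\dots,N\}^2\subset\Z^2$, and a face is a pair $x\sim x'$ of cells at unit distance. For a coefficient $m$ given on the faces, we set
\[
(K[m]y)(x)=\sum_{x'\sim x}m(x,x')\bigl(y(x)-y(x')\bigr),\qquad x\in\Omega_N,
\]
with $y=0$ outside $\Omega_N$. Powers of the mesh size are absorbed in the data and in the transfer coefficient. Both problems have the form
\begin{equation}\label{eq:system}
\cA w=\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}
=\begin{bmatrix}f_1\\f_2\end{bmatrix}=f .
\end{equation}
A \emph{medium} is a choice of the coefficients on all of $\Z^2$. It determines a system \eqref{eq:system} for every $N$.

\subsection{Dual-porosity model}
Let $m_u,m_v>0$ be given on the faces and $\beta\ge0$ on the cells. With $M=\diag(\beta)$,
\[
A=K[m_u]+M,\qquad D=K[m_v]+M,\qquad B=C=-M .
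\]
For $\kappa>1$, we say that the medium has \emph{mobility ratio at most $\kappa$} if $\kappa^{-1}\le m_u/m_v\le\kappa$ on every face.

\subsection{Quad-Laplacian}
As in the two-dimensional test of \cite{nuca}, we take $m_{uv}=-m_{vu}=1$, so that
\[
A=K[m_{uu}],\qquad D=K[m_{vv}],\qquad B=-C=K[1],
\]
with $m_{uu},m_{vv}>0$. For $\gamma>0$, we say that the medium has \emph{coupling strength at most $\gamma$} if $m_{uu}m_{vv}\ge\gamma^{-2}$ on every face.

For both problems, errors are measured in the energy norm $\|w\|=\langle\cA w,w\rangle^{1/2}$. For the Quad-Laplacian, $\|w\|^2=\langle Au,u\rangle+\langle Dv,v\rangle$.

\section{Splitting schemes based on scalar solves}\label{sec:schemes}

A real matrix indexed by $\Omega_N$ is a \emph{diffusion operator} if it is nonsingular, its off-diagonal entries are nonpositive and its row sums are nonnegative. It need not be symmetric, and its entries may have any contrast. The two \emph{SPJ matrices} are
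\[
A-B\diag(D)^{-1}C,\qquad D-C\diag(A)^{-1}B .
\]
For the dual-porosity model they are five-point diffusion operators. For the Quad-Laplacian they contain a fourth-order term, so we admit them separately.

Fix an integer $r\ge2$. A matrix $R$ has \emph{range $r$} if $R_{xy}=0$ for $|x-y|_\infty>r$. The \emph{depth} of a cell is its $\ell^\infty$ distance from $\Z^2\setminus\Omega_N$. A matrix of range $r$ \emph{respects} an isometry $g$ of $\Z^2$ if $R_{gx,gy}=R_{xy}$ whenever $x$ and $gx$ have depth greater than $r$. This places no condition on the rows near the boundary.

A \emph{scheme with $n$ solves} starts from $y_{-1}=f_1$, $y_0=f_2$ and computes
\begin{equation}\label{eq:scheme}
T_ky_k=\sum_{j=-1}^{k-1}R_{kj}\,y_j\quad(1\le k\le n),\qquad
w^n=\Bigl(\sum_{j=1}^nR^u_jy_j,\ \sum_{j=1}^nR^v_jy_j\Bigr).
\end{equation}
All the matrices are real and have range $r$, and each implicit operator $T_k$ is a diffusion operator or an SPJ matrix. We consider two classes.

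\paragraph{Compact schemes}
In the class $\cC(r)$, the diffusion operators have a five-point stencil. All the matrices in \eqref{eq:scheme} respect every translation and reflection that leaves the medium invariant. This holds whenever they are obtained from the entries of $\cA$ by local formulae that do not depend on the position or the numbering of the cells. The class contains block-Jacobi, block-Gauss--Seidel, block-SOR, the $\ell$-scheme, and the single and alternate forms of SPJ and S2PJ \cite{nuca}, started from zero. It also allows pointwise changes of unknowns, relaxation operators that change at every step, and linear combinations of earlier iterates.

\paragraph{Wide schemes}
In the class $\cW(r,\nu)$, where $\nu\ge1$ is an integer, the diffusion operators may have any stencil of range $r$. The matrices are only required to respect those translations in $\nu\Z^2$ that leave the medium invariant. This admits one-sided stencils and multicolour patterns of period $\nu$. Clearly $\cC(r)\subset\cW(r,\nu)$.

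\subsection{Worst-case error}
For a given class and medium, we define
\begin{equation}\label{eq:en}
e_n=\sup_{N}\ \sup_{f\ne0}\ \inf\frac{\|w-w^n\|}{\|w\|},
\end{equation}
where $w$ solves \eqref{eq:system} and the infimum is over the schemes of the class with $n$ solves. We write $E_n(\gamma)$ for the supremum of $e_n$ over Quad-Laplacian media with coupling strength at most $\gamma$. Similarly, $E^{\rm dp}_n(\kappa)$ is the supremum over dual-porosity media with mobility ratio at most $\kappa$.

The infimum in \eqref{eq:en} is innermost, so the scheme may be tuned to the data and even to the exact solution. A lower bound on $e_n$ therefore covers Krylov methods, Anderson acceleration and any other adaptive choice of parameters. It also explains why a symmetry requirement is needed: without one, the solution could simply be stored in the matrices $R^u_j$ and $R^v_j$.

\subsection{Convergence of block-SOR}
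The upper bounds follow from the classical SOR theory \cite{young,niethammer}. We include the short argument.

\begin{lemma}\label{lem:sor}
In the class $\cC(2)$, and hence in all the classes above,
\[
E_n(\gamma)\le C_\gamma\,n\Bigl(\frac{\gamma}{1+\sqrt{1+\gamma^2}}\Bigr)^n,
\qquad
E^{\rm dp}_n(\kappa)\le C_\kappa\,n\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^n .
\]
\end{lemma}
\begin{proof}
Consider \eqref{eq:system} with $A,D$ symmetric positive definite, $C=\sigma B^\top$, $\sigma=\pm1$, and $\|A^{-1/2}BD^{-1/2}\|_2\le g$, where $\sigma g^2<1$. Put $\omega=2/(1+\sqrt{1-\sigma g^2})$ and $\varrho=\omega g/2$, so that $\omega-1=\sigma\varrho^2$. By the singular value decomposition, the block-SOR error matrix in the variables $A^{1/2}u$, $D^{1/2}v$ is orthogonally similar to a direct sum of blocks
\[
\begin{bmatrix}1-\omega&-t\\-\sigma(1-\omega)t&1-\omega+\sigma t^2\end{bmatrix},\qquad 0\le t\le2\varrho .
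\]
Each block has determinant $\varrho^4$ and trace $\sigma(t^2-2\varrho^2)$, so both eigenvalues have modulus $\varrho^2$. By Schur triangularisation, its $k$-th power has norm at most $Ck\varrho^{2k}$, with $C$ depending only on $g$. One sweep costs two solves.

For the Quad-Laplacian, the Cauchy--Schwarz inequality over the faces gives $\sigma=-1$, $g=\gamma$. For the dual-porosity model, the variables $(u\pm v)/\sqrt2$ turn $\cA$ into
\[
\begin{bmatrix}K[\bar m]&K[\hat m]\\K[\hat m]&K[\bar m]+2M\end{bmatrix},
\qquad \bar m=\frac{m_u+m_v}2,\quad \hat m=\frac{m_u-m_v}2 .
\]
Here $\sigma=1$ and $g=(\kappa-1)/(\kappa+1)$, so $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The block-diagonal norm is equivalent to the energy norm, with constants depending only on $\kappa$.
\end{proof}

\section{Periodic scalar operators}\label{sec:periodic}

\subsection{Symbols}
Let $\Lambda\subset\Z^2$ be a sublattice of finite index $d$. For $z=(z_1,z_2)\in(\mathbb C\setminus\{0\})^2$, write $z^t=z_1^{t_1}z_2^{t_2}$. The Bloch space
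\[
\cB_z=\{\phi:\Z^2\to\mathbb C\ :\ \phi(x+t)=z^t\phi(x)\text{ for all }t\in\Lambda\}
\]
has dimension $d$. From now on, $N$ is large in terms of $\Lambda$ and $r$. The interior rows of a matrix $T$ that respects $\Lambda$ then define a $\Lambda$-periodic operator on $\Z^2$, which we also call $T$. Its \emph{symbol} is
\[
q_T(z)=\det\bigl(T|_{\cB_z}\bigr).
\]
In the basis $z^x\mathbf 1_{x\in a}$, $a\in\Z^2/\Lambda$, the entry $(a,b)$ of $T|_{\cB_z}$ is $\sum_{y\in b}T_{xy}z^{y-x}$ for any $x\in a$. This is a Laurent polynomial with exponents in the coset $b-a$, and every matrix of this form represents a periodic operator. Hence $q_T$ is a Laurent polynomial with exponents $t\in\Lambda$, $|t|_\infty\le dr$. Moreover, the adjugate matrix represents a periodic operator $T^\sharp$ of range $dr$ with
\begin{equation}\label{eq:adj}
T^\sharp T=q_T(S),\qquad\text{where }(S^ty)(x)=y(x+t).
\end{equation}
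We normalise a nonzero symbol by dividing it by the Euclidean norm of its coefficients. The \emph{limit symbols} of a family of operators are the elements of the closure of its normalised symbols. They form a compact set of nonzero Laurent polynomials.

\subsection{Zeros of the symbols of diffusion operators}
The following two lemmas are uniform in the entries of the operator.

\begin{lemma}\label{lem:free}
Let $|z^0_1|=|z^0_2|=1$, and suppose that $(z^0)^t\ne1$ for all $t\in\Lambda$ with $0<|t|_\infty\le dr$. Then $z^0$ has a neighbourhood containing no zero of any symbol or limit symbol of the diffusion operators of range $r$ that respect $\Lambda$. For five-point operators and $\Lambda=2\Z^2$, it suffices to assume $(z^0)^t\ne1$ for the $t\in\Lambda$ with $|t|_\infty=2$.
\end{lemma}
\begin{proof}
Suppose that $T\phi=0$ with $\phi\in\cB_z$ and $\phi(x_0)\ne0$. Call $x\to y$ a \emph{step} if $T_{xy}<0$ and $\operatorname{Re}\bigl[\overline{\phi(x)}(\phi(y)-\phi(x))\bigr]\ge0$. The last condition is equivalent to
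\begin{equation}\label{eq:step}
|\phi(y)-\phi(x)|^2\le|\phi(y)|^2-|\phi(x)|^2 .
\end{equation}

We claim that a self-avoiding path of $d$ steps starts at $x_0$. Otherwise, all the cells reachable from $x_0$ lie within distance $dr$ of it. Let $Z$ be the set of reachable cells at which $|\phi|$ is largest. By \eqref{eq:step}, a step from $Z$ stays in $Z$ and does not change $\phi$. For $x\in Z$ with row sum $s_x\ge0$, the equation $T\phi=0$ gives
\[
s_x|\phi(x)|^2=\sum_{y\ne x}|T_{xy}|\operatorname{Re}\bigl[\overline{\phi(x)}(\phi(y)-\phi(x))\bigr].
\]
A term with $T_{xy}\ne0$ is zero if $x\to y$ is a step, and negative otherwise. Hence $s_x=0$ and every such $y$ lies in $Z$. The rows indexed by $Z$ are thus supported in $Z$ and have zero sums, so they are linearly dependent. A $\Lambda$-translate of $Z$ lies at depth greater than $r$ in $\Omega_N$, which contradicts the nonsingularity of $T$.

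Follow this path until it first returns to a coset of $\Lambda$ that it has already visited. This gives a subpath of at most $d$ steps from some $x$ to $x+t$, with $t\in\Lambda$ and $0<|t|_\infty\le dr$. We sum \eqref{eq:step} along it, apply the Cauchy--Schwarz inequality and divide by $|\phi(x)|^2>0$ to obtain
\begin{equation}\label{eq:dd}
|z^t-1|^2\le d\,(|z^t|^2-1).
\end{equation}
For each of the finitely many possible $t$, this fails at $z^0$. It therefore fails in a ball around $z^0$ that does not depend on $T$. Hurwitz's theorem extends the conclusion to limit symbols.

For five-point operators and $\Lambda=2\Z^2$, the subpath has at most four unit steps. A displacement with $|t|_\infty=4$ would require four equal steps, but then a coset would already be repeated after two. Hence $|t|_\infty=2$.
\end{proof}

If $|\mu|=1$ and $\mu$ is not a root of unity, the lemma applies at $(\zeta,\mu)$ for all but finitely many $\zeta$ on the unit circle. In particular, $q(\cdot,\mu)\not\equiv0$ for every limit symbol $q$ of diffusion operators.

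\begin{lemma}\label{lem:real}
Let $\Lambda=\{t:t_1+t_2\text{ even}\}$ and $\mu=e^{\ii\theta}$, where $0<\theta<\pi/2$ and $\theta/\pi$ is irrational. Let $q$ be a limit symbol of five-point diffusion operators that respect $\Lambda$ and the reflections in the rows of the mesh. Then $q(\cdot,\mu)$ has at most one zero, counted with multiplicity, in the sector $\{0<|\zeta|<1,\ |\arg\zeta|<\pi/4\}$, and this zero is real.
\end{lemma}
\begin{proof}
For such an operator, $q_T=k_1k_2-g_1g_2$. Here $k_a=T_{xx}$ and $g_a(z)=\sum_{x'\sim x}|T_{xx'}|z^{x'-x}$, for $x$ in the $a$-th coset. By reflection symmetry, the upward and downward weights coincide. Since $\cos\theta>0$, the Laurent polynomial $g_a(\cdot,\mu)$ has nonnegative coefficients, and $g_a(1,\mu)\le k_a$. Consequently
\[
h(s):=-q(e^s,\mu)=\sum_{0<|l|\le2}b_l\,(e^{ls}-1)-b_0,\qquad b_l\ge0\quad(|l|\le2),
\]
and this form passes to limit symbols. Not all the $b_l$ vanish. If only $b_0$ is nonzero, there are no zeros. Otherwise, $\operatorname{Re}h''>0$ in the strip $|\operatorname{Im}s|<\pi/4$.

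If $s_1,s_2$ are two zeros in the strip, counted with multiplicity, then $h(0)=s_1s_2\,h[s_1,s_2,0]$. By the Hermite--Genocchi formula, this divided difference is half an average of $h''$ over the triangle with vertices $s_1,s_2,0$, so it has positive real part. Since $h(0)\le0$, the product $s_1s_2$ cannot be positive. This rules out both a conjugate pair of zeros and two negative zeros.
\end{proof}

\section{Lower bounds for splitting schemes}\label{sec:lower}

We first prove a bound for any periodic medium that carries a damped wave, and then construct suitable media for the two model problems.

\subsection{Lower bound for a general periodic medium}
Let $0<|\lambda|<1=|\mu|$. For a Laurent polynomial $q$ with $q(\cdot,\mu)\not\equiv0$, define
\[
\Pi(q)=\prod_\zeta\Bigl|\frac{\lambda-\zeta}{1-\bar\zeta\lambda}\Bigr|,
\]
where $\zeta$ runs, with multiplicity, over the zeros of $q(\cdot,\mu)$ with $0<|\zeta|<1$. A limit symbol has at most $2dr$ such zeros. From $|1-\bar\zeta\lambda|^2=|\lambda-\zeta|^2+(1-|\zeta|^2)(1-|\lambda|^2)$ and $1-|\lambda|^2\le-2\log|\lambda|$, we get
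\begin{equation}\label{eq:far}
\Bigl|\frac{\lambda-\zeta}{1-\bar\zeta\lambda}\Bigr|\ge|\lambda|^{1/\delta^2}
\qquad\text{if }|\zeta|<1\text{ and }|\zeta-\lambda|\ge\delta .
\end{equation}

\begin{theorem}\label{thm:general}
Consider a $\Lambda$-periodic medium for either model problem, and a class $\cC(r)$, or a class $\cW(r,\nu)$ with $\Lambda\subset\nu\Z^2$. Suppose that $\cA\phi=0$ on $\Z^2$ for some nonzero $\phi\in\cB_{(\lambda,\mu)}^2$, where $0<|\lambda|<1=|\mu|$ and $\mu$ is not a root of unity. Suppose that the implicit operators allowed in the class have nonzero symbols, and let $\cQ$ be the set of their limit symbols. If $q(\cdot,\mu)\not\equiv0$ and $\Pi(q)\ge\Pi_*$ for all $q\in\cQ$, then
\[
e_n\ge\bigl(|\lambda|^{9dr}\,\Pi_*\bigr)^n\qquad\text{for all }n\ge1 .
\]
\end{theorem}
\begin{proof}
Let $w$ be the restriction of $\operatorname{Re}\phi$ to $\Omega_N$, and let $f=\cA w$. Then $f$ vanishes at depth greater than $1$, and $\|w\|^2\le CN$ because $|\lambda|<1$. In this proof, $c$ and $C$ denote positive constants independent of $n$, $N$ and the scheme.

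In the first three steps we consider schemes of the larger range $r'=2r+1$ that respect $\Lambda$ and whose normalised implicit symbols $q_1,\dots,q_n$ lie in $\cQ$. We fix $n$ and suppose that, for every large $N$, some such scheme satisfies $\|w-w^n\|\le\eta\|w\|$. We show that
\begin{equation}\label{eq:withc}
\eta\ge c\,\bigl(|\lambda|^{3dr'}\Pi_*\bigr)^n .
\end{equation}

\emph{Step 1: a recurrence for the iterates.} Put $Q_k=q_1\cdots q_k$ and $D_k=1+k(d+1)r'$. We claim that $Q_k(S)y_j=0$ at depth greater than $D_k$, for all $j\le k$. This holds for $k=0$. Assume it for $k-1$. The operator $Q_{k-1}(S)$ has range $(k-1)dr'$ and commutes with periodic operators. At depth greater than $D_{k-1}+r'$ we therefore have
\[
T_kQ_{k-1}(S)y_k=\sum_{j<k}R_{kj}Q_{k-1}(S)y_j=0 .
\]
Applying $T_k^\sharp$ and using \eqref{eq:adj} gives the claim for $y_k$. Applying $q_k(S)$ to $Q_{k-1}(S)y_j$ gives it for $j<k$. Hence $Q_n(S)$ annihilates both components of $w^n$ at depth greater than $D_n+r'$.

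\emph{Step 2: reduction to one dimension.} One component of $\phi$, say the first, is not constant. Choose a face $x\sim x'$ with positive coordinates across which it has a difference $\xi\ne0$. Let $u^n$ be the first component of $w^n$. Set $g_N(t)=u^n(x'+t)-u^n(x+t)$ if $t\in\Lambda$ and both cells lie in $\Omega_N$, and $g_N(t)=0$ for all other $t\in\Z^2$. Define
\[
G_N(i)=\frac1N\sum_jg_N(i,j)\,\mu^{-j},\qquad i\ge0,
\]
and define $W_N$ in the same way from the exact solution. The coefficients of the medium are periodic, so the Cauchy--Schwarz inequality gives
\[
\sum_i|G_N(i)-W_N(i)|^2\le\frac CN\|w-w^n\|^2\le C\eta^2 .
\]
Let $p_1\Z$ be the set of first coordinates of $\Lambda$, and let $(0,p_2)$, $p_2>0$, generate the vertical vectors of $\Lambda$. The differences of the exact solution are $\operatorname{Re}(\xi\lambda^i\mu^j)$, and $\mu^{2p_2}\ne1$. Thus, as $N\to\infty$,
\[
W_N(i)\to W(i):=\frac{\xi}{2p_2}\lambda^i\,\mathbf 1_{p_1\mid i}.
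\]
Along a subsequence, each $q_k$ converges in $\cQ$ and $G_N\to G$ pointwise, with $\|G-W\|_{\ell^2}\le C\eta$. Let $Q$ be the limit of $Q_n$. Then $Q(\zeta,\mu)=\sum_{|l|\le ndr'}a_l\zeta^l$ is not identically zero, and $\Pi(Q)\ge\Pi_*^n$.

Fix $i>D_n+r'$. By Step 1, $(Q_n(S)g_N)(i,j)=0$ except for a number of indices $j$ that stays bounded as $N\to\infty$. Also, $\max|g_N|\le C\|w^n\|=O(\sqrt N)$. Multiplying by $\mu^{-j}/N$, summing over $j$ and passing to the limit, we obtain
\begin{equation}\label{eq:rec}
\sum_la_l\,G(i+l)=0\qquad\text{for all }i>D_n+r' .
\end{equation}

\emph{Step 3: a Blaschke product.} By \eqref{eq:rec}, there is a multiple $J$ of $p_1$, with $J\le3dr'n+C$, such that $G(i)$ is an exponential polynomial for $i\ge J$. Since $G\in\ell^2$, it is there a combination of sequences $i^a\zeta_l^i$, where $\zeta_l$ is a zero of $Q(\cdot,\mu)$ with $0<|\zeta_l|<1$ and $a$ is less than its multiplicity. Taking all these zeros with multiplicity, define
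\[
H(\zeta)=\zeta^J\prod_l\frac{\zeta-\zeta_l}{1-\bar\zeta_l\zeta}=\sum_{i\ge J}H_i\zeta^i .
\]
Since $|H|=1$ on the unit circle, $\sum|H_i|^2=1$. Since $H$ vanishes at each $\zeta_l$ to the required order, $\sum H_iG(i)=0$. Finally, $Q(\cdot,\mu)$ is a function of $\zeta^{p_1}$, and therefore so is $H$. Hence
\[
\frac{|\xi|}{2p_2}\,|\lambda|^J\,\Pi(Q)=\Bigl|\sum_iH_iW(i)\Bigr|
=\Bigl|\sum_iH_i\bigl(W(i)-G(i)\bigr)\Bigr|\le C\eta ,
\]
which proves \eqref{eq:withc}.

\emph{Step 4: removal of the constant.} Let $\eta>e_n$. For any $N$ and any data, some scheme of the class reduces the error by the factor $\eta$. Applying this $k$ times to successive residuals gives a scheme with $kn$ solves and relative error at most $\eta^k$. Its implicit operators are allowed in the class. Its explicit operators are sums of products $R$ and $R\,\cA_{ab}R'$, where $\cA_{ab}$ is a block of $\cA$, so they have range $r'$ and respect $\Lambda$. By \eqref{eq:withc}, $\eta^k\ge c\,(|\lambda|^{3dr'}\Pi_*)^{kn}$. We take $k$-th roots, let $k\to\infty$ and use $r'\le3r$.
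\end{proof}

\subsection{Block-skew-symmetric case: the Quad-Laplacian}

\subsubsection{Brick-wall media}
Let $p\ge2$ be even, $s\in\{0,1\}$, $\alpha>1$ and $\varepsilon=1/\gamma$. We divide row $j$ into the \emph{$u$-bricks}
\[
\{sj+kp,\dots,sj+kp+p-1\}\times\{j\},\qquad k\in\Z,
\]
and call their translates by $(p/2,0)$ the \emph{$v$-bricks}. We set
\[
m_{uu}=\begin{cases}
\varepsilon\alpha&\text{between two cells of the same $u$-brick},\\
\varepsilon/\alpha&\text{between two $u$-bricks of the same row},\\
\varepsilon&\text{between two rows},
\end{cases}
\]
and define $m_{vv}$ in the same way from the $v$-bricks. We call this medium the $(p,s)$-wall. Within a row, a joint between bricks of one kind lies inside a brick of the other kind, so the coupling strength is at most $\gamma$. The wall is periodic under the lattice $\Lambda$ generated by $(p,0)$ and $(s,1)$, and each brick is a fundamental domain. We write $X=z_1^p$, $Y=z_1^sz_2$ and $1/z=(1/z_1,1/z_2)$.

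Let $U_z,V_z\in\cB_z$ be equal to $1$ on the bricks $\{0,\dots,p-1\}\times\{0\}$ and $\{p/2,\dots,3p/2-1\}\times\{0\}$, respectively. For $\phi\in\cB_z$ and $\psi\in\cB_{1/z}$, define
\[
\partial\phi=\bigl(\phi(i,1)-\phi(i,0)\bigr)_{i=0}^{p-1},\qquad
[\phi,\psi]=\sum_i(\partial\phi)_i(\partial\psi)_i,\qquad P(z)=[U_z,V_{1/z}].
\]

\begin{lemma}\label{lem:wall}
As $\alpha\to\infty$, locally uniformly in $z$,
\[
(\varepsilon\alpha)^{2-2p}\det\bigl(\cA|_{\cB_z^2}\bigr)\to
F(z):=\varepsilon^2[U_z,U_{1/z}][V_z,V_{1/z}]+P(z)P(1/z).
\]
After multiplication by $(\varepsilon\alpha)^{1-p}$, the symbols of $A$ and of the first SPJ matrix both tend to $[U_z,U_{1/z}]$. Those of $D$ and of the second SPJ matrix both tend to $[V_z,V_{1/z}]$.
\end{lemma}
\begin{proof}
Pair $\cB_z$ with $\cB_{1/z}$ by summing products over a fundamental domain. The pairing of $K[m]\phi$ with $\psi$ is then the sum, over the faces modulo $\Lambda$, of $m$ times the product of the differences of $\phi$ and $\psi$. As coordinates for each of the two components, we use its value in the first cell of its reference brick and its $p-1$ differences inside that brick. The change from cell values to these coordinates has determinant $1$.

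In these coordinates, the matrix of $\cA$ is a convergent matrix plus $\varepsilon\alpha$ times the identity on the $2p-2$ difference coordinates. The scaled determinant therefore has the same limit as the determinant of the remaining $2\times2$ block, which belongs to the basis functions $U$ and $V$. Faces within a row contribute $O(1/\alpha)$ to the diagonal of this block. They contribute nothing off the diagonal, because $U$ and $V$ never jump across the same such face. The block thus tends to
\[
\begin{bmatrix}\varepsilon[U_z,U_{1/z}]&P(1/z)\\-P(z)&\varepsilon[V_z,V_{1/z}]\end{bmatrix}.
\]
The same argument gives the scalar limits, up to the common constant factor $\varepsilon$, which we absorb in the scaling since symbols are only used after normalisation. The SPJ matrices differ from $A$ and $D$ by $O(1/\alpha)$, because all diagonal entries of $A$ and $D$ are at least $\varepsilon\alpha$.
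\end{proof}

\subsubsection{Compact schemes}

\begin{theorem}\label{thm:compact}
Let $\gamma>0$, $r\ge2$ and $\varrho=\gamma/(1+\sqrt{1+\gamma^2})$. In the class $\cC(r)$,
\[
\varrho^n\le E_n(\gamma)\le C_\gamma\,n\,\varrho^n\qquad\text{for all }n\ge1 .
\]
The lower bound already holds for the supremum over the $(2,1)$-walls, in which the pair $(m_{uu},m_{vv})$ takes three values.
\end{theorem}
\begin{proof}
The upper bound is \cref{lem:sor}. For the lower bound, consider the $(2,1)$-wall. Its lattice is that of \cref{lem:real}, and it is invariant under the reflections in the rows. We have
\[
\partial U_z=(Y/X-1,\ Y-1),\qquad \partial V_z=\bigl((Y-1)/X,\ Y/X-1\bigr).
\]
With $c_k=(z_k+1/z_k)/2$, this gives $[U_z,U_{1/z}]=[V_z,V_{1/z}]=4(1-c_1c_2)$ and $P(z)=4z_1(c_1-c_2)$. Hence
\begin{equation}\label{eq:F}
F(z)=16\bigl[\varepsilon^2(1-c_1c_2)^2+(c_1-c_2)^2\bigr].
\end{equation}
Let $\theta>0$ be small, with $\theta/\pi$ irrational, and set
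\[
\mu=e^{\ii\theta},\qquad\tau=\tan(\theta/2),\qquad\varphi=\arctan\gamma,\qquad
\lambda_\theta=\frac{1-\tau e^{\ii\varphi}}{1+\tau e^{\ii\varphi}} .
\]
Then $|\lambda_\theta|<1$ and $|\lambda_\theta-1|<1/4$. At $z=(\lambda_\theta,\mu)$ we have
\[
c_1=\frac{1+\tau^2e^{2\ii\varphi}}{1-\tau^2e^{2\ii\varphi}},\qquad
c_2=\frac{1-\tau^2}{1+\tau^2},\qquad
\frac{c_1-c_2}{1-c_1c_2}=\frac{1+e^{2\ii\varphi}}{1-e^{2\ii\varphi}}=\ii\varepsilon ,
\]
so $F(\lambda_\theta,\mu)=0$. By \cref{lem:wall} and Hurwitz's theorem, for large $\alpha$ there is a nonzero solution of $\cA\phi=0$ in $\cB^2_{(\lambda,\mu)}$, where $\lambda\to\lambda_\theta$ as $\alpha\to\infty$.

For large $\alpha$ and every $q\in\cQ$, the function $q(\cdot,\mu)$ has at most one zero with $|\zeta|<1$ and $|\zeta-1|\le1/2$, and this zero is real. For diffusion operators, this is \cref{lem:real}. For the SPJ matrices, $q(\cdot,\mu)$ has real coefficients by reflection symmetry and tends to a nonzero multiple of $1-c_1\cos\theta$. The limit has one simple zero in $(0,1)$ and one in $(1,\infty)$, so the statement follows from Hurwitz's theorem.

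To estimate the factor of $\Pi(q)$ due to a zero $\zeta\in(0,1)$, put $\chi=(1-\lambda)/(1+\lambda)$ and $t=(1-\zeta)/(1+\zeta)>0$. Since $0<\arg\chi<\pi/2$ and $2|\chi|t\le|\chi|^2+t^2$,
\[
\Bigl|\frac{\lambda-\zeta}{1-\zeta\lambda}\Bigr|^2=\frac{|\chi-t|^2}{|\chi+t|^2}
\ge\frac{1-\cos\arg\chi}{1+\cos\arg\chi}=\tan^2\frac{\arg\chi}2 .
\]
There are at most $4r$ other zeros, and they are at distance at least $1/4$ from $\lambda$. By \eqref{eq:far}, each contributes a factor of at least $|\lambda|^{16}$. \Cref{thm:general} with $d=2$ now gives
\[
E_n(\gamma)^{1/n}\ge|\lambda|^{82r}\tan\frac{\arg\chi}2 .
\]
We let $\alpha\to\infty$ and then $\theta\to0$. The right-hand side tends to $\tan(\varphi/2)=\varrho$.
\end{proof}

\begin{remark}
Since $\log(1/\varrho)=\operatorname{arsinh}(1/\gamma)\le1/\gamma$, a compact scheme needs at least $\gamma\log(1/\mathrm{tol})$ solves to guarantee a relative error $\mathrm{tol}$. The bound does not depend on $r$, so no mesh-independent amount of explicit work between the solves improves it. The mechanism is visible in \eqref{eq:F}. For long waves, $1-c_1c_2$ is the symbol of a Laplacian, whereas the effective coupling $c_1-c_2$ is the symbol of a wave operator, although $m_{uv}=1$ on every face.
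\end{remark}

\begin{remark}\label{rem:two}
Three phases are needed, because two-phase media admit a rate independent of $\gamma$. This follows by combining the decoupling of two-phase composites \cite{straley,milgrom} with a real preconditioner for complex systems \cite{axelsson,bai}. Write $\cA=M_1\otimes K_1+M_2\otimes K_2$, where $K_l$ is the five-point operator of the indicator of phase $l$ and $M_l=\left[\begin{smallmatrix}a_l&1\\-1&d_l\end{smallmatrix}\right]$. The matrix $M_1^{-1}M_2$ has positive determinant and positive trace $(d_1a_2+a_1d_2+2)/\det M_1$.

If its eigenvalues are real, they are positive, and triangularising it reduces the system to two diffusion solves. Otherwise, the system is equivalent to one complex equation with the matrix $K_1+\rho e^{\ii\psi}K_2$, where $\rho>0$ and $0<\psi<\pi/2$. After preconditioning with $K_1+\rho K_2$, this matrix is normal in the corresponding inner product, and its spectrum lies on the segment from $1$ to $e^{\ii\psi}$. Richardson's iteration with parameter $e^{-\ii\psi/2}\cos(\psi/2)$ then contracts by $\sin(\psi/2)\le2^{-1/2}$ for every two real solves. Hence $\limsup_ne_n^{1/n}\le2^{-1/4}$.
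\end{remark}

\subsubsection{Wide schemes}
The previous proof uses the reflection symmetry and the five-point stencil. We now dispense with both, by choosing a wave whose phase is incommensurate with the mesh.

\begin{theorem}\label{thm:wide}
For all $r\ge2$ and $\nu\ge1$, there are constants $C$ and $\gamma_0$ such that, in the class $\cW(r,\nu)$,
\[
E_n(\gamma)\ge e^{-Cn/\gamma}\qquad\text{for all }\gamma\ge\gamma_0\text{ and }n\ge1 .
\]
\end{theorem}
\begin{proof}
For the $(4,1)$-wall,
\[
\partial U_z=(Y/X-1,\ Y-1,\ Y-1,\ Y-1),\qquad
\partial V_z=\Bigl(\frac{Y-1}X,\ \frac{Y-1}X,\ Y/X-1,\ Y-1\Bigr),
\]
and therefore
\[
P(z)=\frac{1-Y}{Y}\,(XY-3X+3Y-1).
\]
Fix a transcendental number $Y_0$ on the unit circle. Then $X_0=(3Y_0-1)/(3-Y_0)$ also lies on the unit circle. Choose $\lambda_0$ with $\lambda_0^4=X_0$, and put $\mu=Y_0/\lambda_0$ and $z^0=(\lambda_0,\mu)$. A relation $X_0^kY_0^l=1$ would be an identity between rational functions of $Y_0$, which forces $k=l=0$. Hence $(z^0)^t\ne1$ for all nonzero $t\in\Z^2$. In particular, $\mu$ is not a root of unity.

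We have $P(z^0)=0$. This zero is simple in $z_1$, because at $z^0$
\[
z_1\frac{\partial}{\partial z_1}(XY-3X+3Y-1)=5X_0Y_0-12X_0+3Y_0=\frac{12Y_0^2-32Y_0+12}{3-Y_0}\ne0 .
\]
On the unit torus, $P(1/z)=\overline{P(z)}$. Thus $F(\cdot,\mu)$ is an $O(\varepsilon^2)$ perturbation of a function with a double zero at $\lambda_0$. By Rouch\'e's theorem, for small $\varepsilon$ it has a zero within $O(\varepsilon)$ of $\lambda_0$. On the unit circle near $\lambda_0$, the function $F(\cdot,\mu)$ is real and positive, since $Y\ne1$. Its zeros there lie off the circle and are symmetric with respect to it, so one of them lies inside. By \cref{lem:wall} and Hurwitz's theorem, for large $\alpha$ there is a nonzero solution of $\cA\phi=0$ in $\cB^2_{(\lambda,\mu)}$ with
\[
|\lambda|<1,\qquad|\lambda-\lambda_0|\le C_0/\gamma ,
\]
where $C_0$ depends only on $z^0$.

We apply \cref{thm:general} with the sublattice $\Lambda'=4\nu\Z^2\subset\Lambda$, of index $d=16\nu^2$. By \cref{lem:free}, there is $\delta=\delta(r,\nu)>0$ such that no limit symbol of diffusion operators vanishes at $(\zeta,\mu)$ for $|\zeta-\lambda_0|\le2\delta$. The same holds for the SPJ matrices when $\alpha$ is large. Indeed, by \cref{lem:wall}, their normalised symbols have the same limits as those of the diffusion operators $A$ and $D$. This remains true for $\Lambda'$, because a Bloch space of $\Lambda'$ is a direct sum of Bloch spaces of $\Lambda$, so each symbol is replaced by a product of rotated copies of itself.

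For $\gamma\ge C_0/\delta$, all the zeros are at distance at least $\delta$ from $\lambda$. By \eqref{eq:far}, we may take $\Pi_*=|\lambda|^{2dr/\delta^2}$. The result follows from $|\lambda|\ge1-C_0/\gamma$.
\end{proof}

Together with \cref{lem:sor}, this shows that the optimal rate in each class $\cW(r,\nu)$ is $1-\Theta(1/\gamma)$ as $\gamma\to\infty$.

\subsection{Block-symmetric case: the dual-porosity model}
Here the monolithic matrix is itself an M-matrix, and the obstruction is geometric. Two continua allow two conducting channels to wind around each other. The channels can then carry opposite pressures and change places after each period.

\begin{theorem}\label{thm:dual}
For every $r\ge2$, there are constants $C$ and $\kappa_0$ such that, in the class $\cC(r)$,
\[
e^{-Cn/\sqrt\kappa}\le E_n^{\rm dp}(\kappa)\le C_\kappa\,n\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^n
\qquad\text{for all }\kappa\ge\kappa_0\text{ and }n\ge1 .
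\]
\end{theorem}
\begin{proof}
The upper bound is \cref{lem:sor}. For the lower bound, we define a medium that is periodic under $\Lambda=2\Z^2$. We set
\begin{align*}
m_u&=1\quad\text{along the path }(0,0),\ (1,0),\ (1,1),\ (2,1)\text{ and its translates},\\
m_v&=1\quad\text{along the path }(2,1),\ (3,1),\ (3,0),\ (4,0)\text{ and its translates}.
\end{align*}
All the other mobilities equal $1/\kappa$. We take $\beta=1$ in the even columns and $\beta=0$ in the odd columns.

If $1/\kappa$ is replaced by $0$, the only links left are those of the path
\[
u(0,0)-u(1,0)-u(1,1)-u(2,1)-v(2,1)-v(3,1)-v(3,0)-v(4,0)-u(4,0)
\]
and its translates. Modulo $\Lambda$, this is a cycle through all eight unknowns, with unit weights and total displacement $(4,0)$. The determinant of its Bloch Laplacian is $2-z_1^4-z_1^{-4}$. Therefore, locally uniformly in $z$,
\[
\det\bigl(\cA|_{\cB_z^2}\bigr)=2-z_1^4-z_1^{-4}+O(1/\kappa).
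\]
Fix $z_2=\mu$ on the unit circle, not a root of unity. The leading term has a double zero at $z_1=\ii$. By Rouch\'e's theorem, the determinant has a zero within $O(\kappa^{-1/2})$ of $\ii$. For $|z_1|=1$, the operator $\cA|_{\cB_z^2}$ is Hermitian and positive definite, since $\cB_z$ contains no nonzero constant. The zeros thus lie off the unit circle and are symmetric with respect to it. We obtain a zero $\lambda$ with $|\lambda|<1$ and $|\lambda-\ii|\le C_0\kappa^{-1/2}$.

At $z^0=(\ii,\mu)$, the numbers $(z^0)^t$ with $t\in\Lambda$ and $|t|_\infty=2$ are $-1$, $\mu^{\pm2}$ and $-\mu^{\pm2}$. None of them equals $1$. All the implicit operators, including the SPJ matrices, are five-point diffusion operators. By \cref{lem:free}, there is $\delta>0$, independent of $\kappa$, such that no $q\in\cQ$ vanishes at $(\zeta,\mu)$ for $|\zeta-\ii|\le2\delta$. For large $\kappa$, \eqref{eq:far} and \cref{thm:general} with $d=4$ give
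\[
e_n\ge|\lambda|^{(36r+8r/\delta^2)n}\ge e^{-Cn/\sqrt\kappa}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have studied how far the choice of relaxation operators can reduce the number of scalar solves for the two discrete model problems of \cite{nuca}, among local schemes that inherit the symmetries of the coefficients. For the Quad-Laplacian, block-SOR has exactly the optimal worst-case rate among compact schemes, and the optimal order in $\gamma$ among wide schemes. For the dual-porosity model, block-SOR in the sum and difference variables has the optimal order in $\kappa$ among compact schemes.

These results are consistent with the good performance of Schur-based relaxation reported in \cite{nuca}. They show that a parameter-independent convergence theorem for such schemes must use further information on the coefficients, as in the two-phase case of \cref{rem:two}. They do not apply to monolithic multilevel methods, or to operators whose entries depend pointwise on the iterates. It remains open whether the rate in \cref{thm:compact} is still optimal for scalar coefficients that are well resolved by the mesh, and whether wide stencils help for the dual-porosity model.

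\end{document}
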